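# Equilibrium Solutions of Reversed Geometric Programs by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *reversed geometric program* asks for the minimum of a posynomial under both upper and lower bounds on other posynomials. Duffin and Peterson proved that a dual feasible vector which vanishes only on whole blocks, and which satisfies their *equilibrium identity*, is a dual equilibrium solution once those blocks and their primal constraints are deleted. Their proof constructs an auxiliary convex program and applies the refined duality theory of geometric programming to it.

The same theorem is proved here, under the same hypotheses, by one orthogonal projection. The projection supplies the logarithms of the primal variables, and the equilibrium identity says that its residual has length zero. No derivative, convexity argument, or duality theorem is used. The converse follows from the same formula. When only the identity fails, the residual gives the smallest change in the logarithms of the coefficients, in Euclidean norm, that makes the conclusion true.

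## 1. Introduction

The duality theory of Duffin, Peterson, and Zener (Ref. 1) replaces the minimization of a posynomial under upper-bound posynomial constraints by a problem with linear constraints. Passy and Wilde (Ref. 2) carried part of that theory over to signomials, whose coefficients may have either sign. Duffin and Peterson (Ref. 3) then reduced signomial programs to reversed geometric programs. Since convexity is lost, they studied *equilibrium solutions* in place of optimal ones.

Their study culminates in Theorem 4.3 of Ref. 3, which we take as its main theorem. That theorem produces a primal equilibrium solution from conditions on the dual variables alone. The original proof defines new coefficients for the reversed constraints and transfers the hypotheses to an auxiliary program without such constraints. It then uses a derivative formula to obtain stationarity and a concavity theorem to obtain dual optimality. Primal attainment comes from the refined duality theory (Ref. 4, or Chapter VI of Ref. 1), and the required equations come from the equality case of the main lemma of Ref. 1. Duffin's derivation of the refined theory from linear programming (Ref. 5) offers another route to one of these steps but leaves the others in place.

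The proof given below needs none of these steps. Its starting point is already in Section 5 of Ref. 3, where the primal variables are recovered from a system that is linear in their logarithms. There the solvability of the system is deduced from Theorem 4.3. We argue in the opposite order, and we treat the logarithm of the objective value as one more unknown. The equilibrium identity is then exactly the consistency condition for the system.

Closely related ideas are well established. In geometric programming, the logarithms of the primal variables are known to act as Lagrange multipliers for the dual constraints (see Ref. 2 and Dembo, Ref. 6). A proof along those lines would differentiate the dual objective function and apply the multiplier rule; ours keeps only the linear algebra underneath. In chemical kinetics, multiplicative conditions are routinely turned into orthogonality relations by taking logarithms, as in the work of Horn (Ref. 7) and Feinberg (Ref. 8).

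The closest recent work known to us is that of Müller and Regensburger (Ref. 9, Theorem 5). They use the same device to reduce systems of generalized polynomial inequalities to binomial equations, eliminating scale factors with an incidence matrix and identifying the resulting kernel in a separate lemma. A suitable encoding would allow their theorem to be applied here, but the existence step would then lie inside the citation. We claim no novelty for the device itself. Our contribution is to show that it proves the Duffin–Peterson theorem directly and in full, which we have not seen recorded.

The only fact assumed from elsewhere is that a vector in a finite-dimensional Euclidean space is the sum of a vector in a given subspace and a vector orthogonal to that subspace. No result of Refs. 1–9 is used in the proofs.

## 2. Reversed Geometric Programs and the Equilibrium Identity

The definitions in this section are those of Ref. 3, abbreviated by means of signs.

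Let $P$ and $R$ be disjoint finite sets of positive integers, either of which may be empty. Partition $\{1,\dots,n\}$ into nonempty *blocks* $[k]$, $k\in\{0\}\cup P\cup R$. Put $s_k\triangleq-1$ for $k\in R$ and $s_k\triangleq1$ otherwise, and let $\sigma_i\triangleq s_k$ for $i\in[k]$. Given positive coefficients $c_i$ and real exponents $a_{ij}$, define

$$u_i(t)\triangleq c_i\prod_{j=1}^m t_j^{\sigma_i a_{ij}},\qquad g_k(t)\triangleq\sum_{i\in[k]}u_i(t),\qquad \lambda_k(y)\triangleq\sum_{i\in[k]}y_i ,$$

where $t\in\mathbb R^m$ has positive components and $y\in\mathbb R^n$.

**Primal Program $A$.** Minimize $g_0(t)$ subject to $g_k(t)\leqslant1$ for $k\in P$ and $g_k(t)\geqslant1$ for $k\in R$.

A nonnegative vector $\delta\in\mathbb R^n$ determines the sets

$$S\triangleq\{i\mid\delta_i>0\},\qquad Q\triangleq\{k\in P\cup R\mid\lambda_k(\delta)>0\}.$$

For vectors $y$ that vanish outside $S$, let

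$$F(\delta,y)\triangleq\prod_{i\in S}\delta_i^{\sigma_i y_i}\prod_{k\in Q}\lambda_k(\delta)^{-s_k\lambda_k(y)},\qquad K(c,y)\triangleq\prod_{i=1}^n c_i^{\sigma_i y_i}. \tag{1}$$

**Dual Program $B$.** Maximize $v(\delta)\triangleq K(c,\delta)/F(\delta,\delta)$ subject to $\delta\geqslant0$, $\lambda_0(\delta)=1$, and the *orthogonality conditions*

$$\sum_{i=1}^n a_{ij}\delta_i=0,\qquad j=1,\dots,m.$$

**Definition 2.1.** Feasible solutions $t$ and $\delta$ to programs $A$ and $B$ are *corresponding primal and dual equilibrium solutions* if

$$\delta_i\,g_0(t)=u_i(t),\qquad i\in[0], \tag{2-1}$$

$$\delta_i=\lambda_k(\delta)\,u_i(t),\qquad i\in[k],\quad k\in P\cup R. \tag{2-2}$$

A *nullity vector* is a vector $\nu\in\mathbb R^n$ that satisfies the orthogonality conditions and has $\lambda_0(\nu)=0$.

Given $\delta$, we write $A'$ for the program obtained from $A$ by keeping only the constraints with $k\in Q$. Its dual is $B'$, and $\delta'$ is the vector $(\delta_i)_{i\in S}$.

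## 3. Equilibrium Solutions Obtained by Projection

The following statement is Theorem 4.3 of Ref. 3.

**Theorem 3.1.** Suppose that

(i) $\delta$ is feasible for program $B$;

(ii) on each block, the components of $\delta$ are all zero or all positive;

(iii) the *equilibrium identity* $F(\delta,\nu)=K(c,\nu)$ holds for every nullity vector $\nu$ that vanishes outside $S$.

Then $\delta'$ is an equilibrium solution to program $B'$.

**Proof.** By (i) and (ii), $S$ is the union of $[0]$ and the blocks $[k]$, $k\in Q$, and $\delta'$ is feasible for $B'$. We identify vectors that vanish outside $S$ with vectors in $\mathbb R^S$. For $i\in[k]\subseteq S$, put

$$w_i\triangleq\delta_i/\lambda_k(\delta),\qquad b_i\triangleq\sigma_i\log(w_i/c_i).$$

Take logarithms in (1), expand each $\lambda_k(y)$ as a sum, and use $\lambda_0(\delta)=1$. The result is

$$\log[F(\delta,y)/K(c,y)]=\langle b,y\rangle,\qquad y\in\mathbb R^S. \tag{3}$$

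Let $e_i\triangleq1$ for $i\in[0]$ and $e_i\triangleq0$ otherwise, and let $M$ be the matrix with rows $(-e_i,a_{i1},\dots,a_{im})$, $i\in S$. By definition, the nullity vectors in $\mathbb R^S$ are the vectors orthogonal to the columns of $M$. Projecting $b$ onto the span of those columns therefore gives

$$b=Mz+\rho, \tag{4}$$

where $z=(z_0,z_1,\dots,z_m)$ and $\rho$ is a nullity vector. By (iii) and (3),

$$0=\langle b,\rho\rangle=\|\rho\|^2 ,$$

so $b=Mz$.

Set $t_j\triangleq\exp(z_j)$, $j=1,\dots,m$. Multiply the $i$th equation of $b=Mz$ by $\sigma_i$ and exponentiate. Since $\sigma_ie_i=e_i$, the system takes the equivalent form

$$u_i(t)=\exp(e_iz_0)\,w_i,\qquad i\in S. \tag{5}$$

The $w_i$ sum to one on each block in $S$, so (5) gives $g_0(t)=\exp(z_0)$ and $g_k(t)=1$ for $k\in Q$. Hence $t$ is feasible for $A'$, and Eqs. (5) are the equilibrium conditions (2) for $A'$ and $B'$. This proves Theorem 3.1. ∎

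The proof places no condition on the rank of $M$, and any $z$ in (4) will serve. Reversed constraints need no separate treatment, because every retained constraint holds with equality.

Reading the argument backward gives the converse. The next theorem comprises Theorem 4.1 and Corollaries 4.1 and 4.2 of Ref. 3, where its identity is traced to Zener in the case $R=\varnothing$.

**Theorem 3.2.** Let $t$ and $\delta$ be corresponding equilibrium solutions to programs $A$ and $B$. Then $\delta$ satisfies hypotheses (i)–(iii) of Theorem 3.1, and

$$g_0(t)^{\lambda_0(y)}=K(c,y)/F(\delta,y) \tag{6}$$

for every $y$ that vanishes outside $S$ and satisfies the orthogonality conditions. In particular, $g_0(t)=v(\delta)$.

**Proof.** Hypothesis (i) is part of Definition 2.1, and (ii) follows from (2) because each $u_i(t)$ is positive. Thus $b$ and $M$ are defined, and (3) holds.

With $z_0\triangleq\log g_0(t)$ and $z_j\triangleq\log t_j$, conditions (2) give (5), that is, $b=Mz$. For the vectors $y$ in question,

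$$\langle b,y\rangle=\langle z,M^{\mathsf T}y\rangle=-z_0\lambda_0(y),$$

and (3) turns this into (6). Taking $y$ to be a nullity vector gives (iii), and taking $y=\delta$ gives $g_0(t)=v(\delta)$. This proves Theorem 3.2. ∎

As Duffin and Peterson point out, $B'$ cannot be replaced by $B$ in Theorem 3.1. The hypotheses say nothing about the deleted constraints, and those may be inconsistent.

## 4. The Residual as a Measure of Disequilibrium

The decomposition (4) requires only hypotheses (i) and (ii), so the residual $\rho$ is defined even when the equilibrium identity fails. Section 5 of Ref. 3 notes that the identity is linear in the numbers $\log c_i$. The following theorem adds a metric statement to that observation.

**Theorem 4.1.** Let $\delta$ satisfy hypotheses (i) and (ii) of Theorem 3.1, let $z$ and $\rho$ be as in (4), and put $t_j\triangleq\exp(z_j)$, $j=1,\dots,m$.

(a) We have $F(\delta,\rho)/K(c,\rho)=\exp(\|\rho\|^2)$. Hypothesis (iii) holds iff the equilibrium identity holds for the single nullity vector $\rho$.

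(b) If the coefficients of $A'$ are replaced by $\hat c_i\triangleq c_i\exp(\sigma_i\rho_i)$, $i\in S$, then $t$ and $\delta'$ are corresponding equilibrium solutions to the resulting programs.

(c) If $\delta'$ is a dual equilibrium solution when the coefficients of $A'$ are replaced by positive numbers $\tilde c_i$, then

$$\sum_{i\in S}(\log\tilde c_i-\log c_i)^2\geqslant\|\rho\|^2,$$

with equality iff $\tilde c=\hat c$.

**Proof.** The formula in (a) is (3) with $y=\rho$. If the identity holds for $\rho$, then $\rho=0$. In that case $b=Mz$ is orthogonal to every nullity vector in $\mathbb R^S$, and (3) gives (iii). The opposite implication is immediate.

Any positive coefficients can be written as $\tilde c_i=c_i\exp(\sigma_ih_i)$ with $h\in\mathbb R^S$. This change leaves $w$ and $M$ as they are and replaces $b$ by $b-h$. For $h=\rho$ we have $b-h=Mz$, so the last paragraph of the proof of Theorem 3.1 gives (b).

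Under the hypothesis of (c), the proof of Theorem 3.2, applied to the modified program $A'$, shows that $b-h$ lies in the column space of $M$. So does $b-\rho$, and hence so does $h-\rho$. Since $\rho$ is orthogonal to that space,

$$\|h\|^2=\|\rho\|^2+\|h-\rho\|^2 .$$

This gives (c) and proves Theorem 4.1. ∎

Thus, for a given $\delta$ satisfying (i) and (ii), one linear least-squares problem decides whether $\delta'$ is an equilibrium solution to $B'$. When it is, the same calculation yields a corresponding primal solution and the equilibrium value $\exp(z_0)$. Finding such a $\delta$, and meeting the deleted constraints, remain nonlinear problems.

## 5. Appendix

We carry out the construction for a program that Ref. 3 uses to exhibit an equilibrium solution that is not a local minimum: minimize $t_1+t_2$ subject to $\tfrac12t_1^2+\tfrac12t_2^2\geqslant1$. Here $c=(1,1,\tfrac12,\tfrac12)$, $\sigma=(1,1,-1,-1)$, and the vectors satisfying (i) and (ii) are

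$$\delta=\bigl(\theta,\;1-\theta,\;\theta/2,\;(1-\theta)/2\bigr),\qquad 0<\theta<1.$$

For these vectors,

$$M=\begin{pmatrix}-1&1&0\\-1&0&1\\0&-2&0\\0&0&-2\end{pmatrix},\qquad b=\begin{pmatrix}\log\theta\\ \log(1-\theta)\\ -\log(2\theta)\\ -\log(2-2\theta)\end{pmatrix}.$$

The nullity vectors are the multiples of $\nu=(2,-2,1,-1)$, so

$$\rho=\frac{\langle b,\nu\rangle}{\|\nu\|^2}\,\nu=\frac1{10}\log\!\Bigl(\frac{\theta}{1-\theta}\Bigr)\,\nu .$$

The residual vanishes only at $\theta=\tfrac12$. There $b=Mz$ with $z=(\log2,0,0)$, which gives the primal equilibrium solution $t=(1,1)$ and the equilibrium value $2$.
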